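# The Price of Partial Symmetry: Near-Optimal Test-Time Canonicalization from Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time canonicalization promises one layer, learned without labels, that protects frozen models against changes of pose. Real symmetries are often partial and instance-specific, so the layer must also discover which poses it may identify. We determine the statistical cost of such a layer for arbitrary data distributions. Suppose that models and tasks come from classes of VC dimension $d$. Under a full group of symmetries, $O(d/\varepsilon^2)$ unlabeled inputs keep all models within $\varepsilon$ of their original error, whatever the group. Under partial symmetries, $\widetilde O((r+1)d/\varepsilon^2)$ inputs suffice, where $r$ is a parameter that we call the *landmark dimension*. For a ball of fixed relative radius in a compact Lie group $\mathcal G$, we have $r=O(\dim\mathcal G)$. We prove that the product $rd/\varepsilon^2$ is optimal in the worst case, up to logarithms. A shared layer can therefore need exponentially more data than training a robust model for any one task. Finally, if the partial symmetry fails on a fraction $\eta$ of the inputs, the optimal worst-case loss is $\widetilde\Theta(\sqrt{r\eta})$ even with unlimited data.

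| Test-time transformations | Optimal excess error from $n$ inputs | Inputs needed when $\eta=0$ |
|---|---|---|
| All of $SO(2)^N$ | $O(\eta+\sqrt{d/n})$ | $O(d/\varepsilon^2)$ |
| Each of the $N$ angles by at most $30^\circ$ | $\widetilde\Theta\big(\sqrt{N(\eta+d/n)}\big)$ | $\widetilde\Theta(Nd/\varepsilon^2)$ |

*Table 1: Worst-case rates for $N\ge24$ and $d\ge6\log_2N$. Errors are truncated at one, and tildes hide logarithms.*

## 1 Introduction

A pre-trained model can be protected against transformations by moving each input to a familiar pose (Kaba et al., 2023; Mondal et al., 2023). Urbano et al. (2025) pursue a demanding version of this idea with RECON. Their layer is learned from unlabeled data, does not depend on the downstream model, and is intended for partial and instance-specific symmetries. They prove that pose distributions are recovered when each class is a transformed template with vanishing noise. Their evidence on downstream accuracy is empirical.

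We ask whether such a layer exists for general data, and how many samples it takes to learn. Partial symmetry makes even existence unclear. If a 6 and a 9 lie on one orbit, an invariant layer confuses them. A layer that separates them must switch between outputs somewhere, and a test-time transformation can exploit the switch. Different tasks may also require different switches.

**Contributions**

1. We construct an unsupervised layer that nearly preserves the accuracy of all models in a VC class under worst-case partial, instance-specific transformations (Theorem 3.1). No clustering or continuity is assumed.
2. We prove a lower bound that matches it up to logarithms in all four parameters $r,d,n,\eta$ (Theorem 3.2).
3. For full symmetries, we determine the optimal alignment error for every group and class of losses, up to universal constants (Theorem 3.3).

## 2 Preliminaries

**Arbitrary canonicals.** A group $\mathcal G$ acts on an input space $\mathcal X$. We fix a map $s$ with $s(x)\in\mathcal Gx$ and $s(gx)=s(x)$. It plays the role of the arbitrary canonical of a class-pose decomposition (Winter et al., 2022). It may be discontinuous and unrelated to the data. Measurability conventions are in Appendix A.

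**Layers.** A *layer* is a randomized map $K$ with $K(x)\in\mathcal Gx$, that is, an instance-specific pose distribution. A frozen model $h$ is deployed as $h(K(x))$, with one forward pass. The layer is *invariant* if the law of $K(x)$ depends only on the orbit of $x$.

Throughout, $C$ and $c_0$ denote positive universal constants.

## 3 Method

### 3.1 Problem statement

**(i) Modeling partial symmetry.** Each input $x$ has a set $T_x\subseteq\mathcal G$ of test-time transformations, which contains the identity. Full symmetry is the case $T_x=\mathcal G$. Let $\mathcal H$ be a class of frozen binary classifiers and $\mathcal Y$ a class of binary labelings, called *tasks*. Inputs follow an unknown distribution $P$. The *defect* of a task is
$$\operatorname{def}_P(y)=P\{x:\ y(tx)\neq y(x)\text{ for some }t\in T_x\}.$$
The defect depends on which poses occur in the data. The learner must therefore discover which tasks respect the symmetry.

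**(ii) Measuring a layer.** The error of a protected model is
$$R_K(h,y)=\mathbb E_{x\sim P}\ \sup_{t\in T_x}\ \Pr[h(K(tx))\neq y(x)].$$
The transformation may depend on everything except the layer's fresh test-time coins. The *excess error* is
$$\Delta_\eta(K,P)=\sup\big\{R_K(h,y)-P(h\neq y):\ h\in\mathcal H,\ y\in\mathcal Y,\ \operatorname{def}_P(y)\le\eta\big\}.$$
A learner knows the action, the sets $T_x$, the two classes and $\eta$. It receives $n$ independent unlabeled inputs from $P$ and returns a layer. The model and the task may be chosen afterwards.

**Defining the landmark dimension.** Call $Z\subseteq\mathcal X$ a set of *landmarks* if it meets $T_xx$ for every $x$. The *landmark dimension* $r$ is the least integer such that, for some set of landmarks, no $r+1$ tasks take all $2^{r+1}$ joint values on the landmarks of a single orbit. It has three simple bounds.

- Under full symmetry, $Z=s(\mathcal X)$ gives $r=0$.
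- Suppose that $T_x=T$ for all $x$, and that a finite set $\Gamma\subseteq\mathcal G$ meets every translate $Tg$. Then $Z=\Gamma s(\mathcal X)$ gives $r\le\log_2|\Gamma|$.
- In all cases, $Z=\mathcal X$ gives $r\le d^*$, the dual VC dimension of $\mathcal Y$. Moreover, $d^*<2^{\operatorname{VC}(\mathcal Y)+1}$ (Assouad, 1983).

### 3.2 Canonicalization via task probing

Our first result holds for every action and every family $(T_x)$. All proofs are in Appendix B.

**Theorem 3.1 (One layer for all models and tasks).** *Let $\mathcal H$ and $\mathcal Y$ have VC dimension at most $d$, where $d\ge1$. For every $n\ge2$ and $\eta\in[0,1]$, there is a learner such that, for every $P$,*
$$\mathbb E\,\Delta_\eta(K,P)\le C\left(\eta+\sqrt{r\eta}+\sqrt{\frac{(r+1)\,d\log n}{n}}\right).$$

The learner is given below. Set
$$m=\lfloor n/6\rfloor,\qquad L=d\ln(41m),\qquad \gamma=\eta+L/m,\qquad k=\lfloor\sqrt{r/\gamma}\rfloor.$$

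> **Algorithm 1: Task probing**
>
> Take disjoint samples $S_1,S_2,S_3$ of sizes $2m-1,\ m,\ 3m-1$. For each subsample $U$ of $S_1$ of size $m$:
>
> 1. **Screen.** Let $\mathcal Y_U$ contain the tasks that are nonconstant on $T_xx$ for at most $2\gamma m$ of the points $x\in U$. For each labeling of $U$ realized in $\mathcal Y_U$, keep the first task of $\mathcal Y_U$ that realizes it. Call the resulting finite set $\widehat{\mathcal Y}_U$.
> 2. **Probe.** A probe is a tuple $\phi=(y_1,\dots,y_k)\in\widehat{\mathcal Y}_U^{\,k}$. From $s(x)$ and the $k$ bits $\phi(x)$, predict the labels $p(\phi,x)\in\{0,1\}^{\widehat{\mathcal Y}_U}$ of all retained tasks, using the decoder in Appendix B.2. Choose a distribution $\lambda_U$ on probes that minimizes the largest error rate of a retained task on $S_2$.
> 3. **Align.** Give each $x\in S_3$ an independent probe $\phi\sim\lambda_U$ and the context $(s(x),p(\phi,x))$. Use Lemma B.1 to learn a map $K_U$ from contexts to poses, with tests $\mathbf 1[h(x)\neq p_y]$ for $h\in\mathcal H$ and $y\in\widehat{\mathcal Y}_U$.
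>
> **At test time,** on input $x'$, draw $U$ uniformly and $\phi\sim\lambda_U$. Return $K_U(s(x'),p(\phi,x'))$.

**Interpretation.** The layer discards everything about the input except its orbit and the answers to $k$ random tasks. These answers predict each remaining task with error about $r/(k+1)$. A transformation changes one of the answers with probability about $k\gamma$. Balancing the two errors gives $\sqrt{r\gamma}$. The last step finds a pose on which the frozen models behave as they do on natural data. It does so without estimating the true pose distribution of any instance.

### 3.3 The price of partial symmetry

The factor $r$ cannot be avoided by a better algorithm. Consider
$$\mathcal G=SO(2)^N,\qquad T_x=T=[-30^\circ,30^\circ]^N.$$
Taking $\Gamma$ to be the grid of multiples of $60^\circ$ gives $r\le N\log_26<3N$.

**Theorem 3.2 (Matching lower bound).** *Let $N\ge24$ and $d\ge6\log_2N$. There are an action of $SO(2)^N$ and classes $\mathcal H,\mathcal Y$ of VC dimension at most $d$, with $d^*\le N+\log_2d$, such that every learner has the following two properties.*

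*(a) For every $n\ge1$ and $\eta\in[0,1]$, some $P$ satisfies*
$$\mathbb E\,\Delta_\eta(K,P)\ge c_0\min\left\{1,\ \frac{\sqrt{N(\eta+d/n)}}{\log N}\right\}.$$
*The same bound without $d/n$ holds even if the learner knows $P$.*

*(b) If $n\le c_0\,dN/\log^2N$, there are $P,h,y$, fixed before sampling, with*
$$\operatorname{def}_P(y)=0,\qquad P(h\neq y)=0,\qquad \mathbb E\,R_K(h,y)\ge1/11.$$

*Both statements hold even if the layer may leave the orbit of its input.*

**Interpretation.** Theorems 3.1 and 3.2 give the second row of Table 1. Restricting the transformations makes the problem harder because more tasks become admissible, and one output must serve all of them.

For $d=\lceil6\log_2N\rceil$, part (b) says that a shared layer needs $\Omega(N/\log N)$ samples. A robust classifier for any one zero-defect task needs only $O(\log N)$ labeled samples at constant accuracy (Montasser, 2026). Missing labels do not explain this exponential gap, since a perfect frozen model would supply them if it were known in advance. The gap is the cost of being model-agnostic.

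The two theorems also show that $\widetilde\Theta(dd^*/\varepsilon^2)$ is the worst-case sample complexity in terms of the VC and dual VC dimensions. This holds whenever each exceeds a sufficiently large constant times the logarithm of the other.

### 3.4 Full symmetry

When $T_x=\mathcal G$, we can determine the rate for each individual class. Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$, such as the losses of frozen models. Write $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\mu|$, and let $K_*P$ be the law of $K(x)$ for $x\sim P$. With independent uniform signs $\sigma_i$, define
$$\rho_n(\mathcal F)=\sup_{x_i\in\mathcal X,\ g_i\in\mathcal G}\ \mathbb E\sup_{f\in\mathcal F}\left|\frac1n\sum_{i=1}^n\sigma_i\big(f(g_ix_i)-f(x_i)\big)\right|.$$

**Theorem 3.3 (Optimal alignment).** *For every $n\ge2$, with the infimum over learners that return invariant layers,*
$$\tfrac18\,\rho_n(\mathcal F)\ \le\ \inf\,\sup_P\ \mathbb E\,\|K_*P-P\|_{\mathcal F}\ \le\ 24\,\rho_n(\mathcal F).$$

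**Interpretation.** Only the non-invariant part of the losses costs samples. The class $\mathcal F=\{\mathbf 1[h\neq y]\}$ has VC dimension $O(d)$, so $\rho_n(\mathcal F)=O(\sqrt{d/n})$. Under full symmetry, $y(K(x))=y(x)$ outside a set of mass $\operatorname{def}_P(y)$. This gives the first row of Table 1.

## 4 Related work

**Test-time canonicalization.** Learned canonicalizers (Kaba et al., 2023; Mondal et al., 2023), diffusion over the group (Kim et al., 2026) and out-of-distribution scores (Lindner et al., 2026) all move inputs toward familiar poses. Romero and Lohit (2022) and Allingham et al. (2024) learn partial or instance-specific symmetries. On the theoretical side, Dym et al. (2024) prove obstructions to continuous canonicalization, and Sverdlov et al. (2026) bound the generalization error of models trained with a given canonicalization. We study the cost of learning the layer itself. To our knowledge, no upper bound of the generality of Theorem 3.1 and no lower bound like Theorem 3.2 was known.

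**Robust learning.** Głuch and Urbanke (2020) make a given classifier robust using random partitions, and Salman et al. (2020) place a denoiser before a frozen model. Both concern norm-bounded perturbations. For one labeled task and arbitrary perturbations, Montasser et al. (2019) proved a bound of order $dd^*$. Montasser (2026) removed the factor $d^*$ by bagging, and Hanneke and Shaeiri (2026) obtained optimal rates. Step 4 of Appendix B.2 is a version of their leave-one-out argument. Theorem 3.2 shows that the factor $d^*$ is necessary for a shared layer. Our decoder is the one-inclusion predictor of Haussler et al. (1994), with the roles of inputs and tasks exchanged. Combining minimax with the dual class follows Moran and Yehudayoff (2016).

**Matching a class of tests.** Theorem 3.3 is related to outcome indistinguishability and to learning from demonstrations, with poses as outcomes. Hu et al. (2022) characterize binary outcomes up to polynomial factors in the accuracy. Joshi et al. (2025) treat finite reward classes, Dewasurendra (2026) treats continuous ones, and Hanneke et al. (2026) treat a bounded number of correct answers. Our Lemma B.1 combines two known devices: inserting a test point into a transductive batch (see Kalai and Kanade, 2021) and bagging (Breiman, 1996).

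## 5 Applications

**Imaging.** For planar rotations by at most $30^\circ$, six landmarks per orbit give $r\le2$. The excess error is therefore $O(\sqrt{d\log n/n})$ for all zero-defect tasks. This includes separating a 6 from a 9 that is its exact rotation. No invariant layer can do so, including the RECON layer when its components are exactly invariant and equivariant.

**Rigid and articulated objects.** Let $\mathcal G$ be a compact connected Lie group with a bi-invariant metric, and let $T$ be the ball of radius $\theta\le\operatorname{diam}\mathcal G$ about the identity. A maximal $\theta$-separated set meets every translate of $T$. Since the Ricci curvature is nonnegative, volume comparison gives
$$r\le\dim\mathcal G\cdot\log_2(2\operatorname{diam}\mathcal G/\theta).$$
For $SO(3)$ and fixed $\theta$, partial symmetry thus costs at most a logarithmic factor in samples. For $N$ independently rotating parts, it can cost a factor of nearly $N$.

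**Equivariant prediction.** Let $y$ be equivariant and $\ell$ an invariant loss with values in $[0,1]$. If $K(x)=gx$, the prediction $g^{-1}h(gx)$ has loss $\ell(h(gx),y(gx))$. Theorem 3.3 therefore applies with $f=\ell(h,y)$.

## 6 Limitations and future work

The results are statistical, and Algorithm 1 is not computationally efficient. The action and the sets $T_x$ are assumed known. Accuracy is preserved relative to the distribution of the unlabeled sample, so that sample should come from inputs on which the frozen models work well. Theorem 3.1 concerns binary tasks and uses fresh randomness at test time. The hard instance is a worst case, and logarithmic gaps remain. A characterization of each individual class under partial symmetry, in the manner of Theorem 3.3, is left open.

## References

- Allingham et al. (2024). A generative model of symmetry transformations. *NeurIPS*.
- Assouad (1983). Densité et dimension. *Ann. Inst. Fourier* 33.
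- Bertsekas and Shreve (1978). *Stochastic Optimal Control: The Discrete-Time Case*.
- Breiman (1996). Bagging predictors. *Machine Learning* 24.
- Dewasurendra (2026). Multiscale reward hedging from correct demonstrations. arXiv:2608.06825.
- Dym, Lawrence and Siegel (2024). Equivariant frames and the impossibility of continuous canonicalization. *ICML*.
- Głuch and Urbanke (2020). Constructing a provably adversarially-robust classifier from a high accuracy one. arXiv:1912.07561.
- Hanneke, Mansouri, Pour, Shaeiri and Wang (2026). PAC learning with multiple correct answers. arXiv:2611.05133.
- Hanneke and Shaeiri (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Haussler, Littlestone and Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.* 115.
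- Hu, Peale and Reingold (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536.
- Joshi et al. (2025). Learning to answer from correct demonstrations. arXiv:2510.15464.
- Kaba et al. (2023). Equivariance with learned canonicalization functions. *ICML*.
- Kalai and Kanade (2021). Towards optimally abstaining from prediction with OOD test examples. arXiv:2105.14119.
- Kim et al. (2026). Inverting data transformations via diffusion sampling. arXiv:2602.08267.
- Lindner et al. (2026). Zero-shot test-time canonicalization using out-of-distribution scoring. arXiv:2606.24178.
- Mondal et al. (2023). Equivariant adaptation of large pretrained models. *NeurIPS*.
- Montasser (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- Montasser, Hanneke and Srebro (2019). VC classes are adversarially robustly learnable, but only improperly. *COLT*.
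- Moran and Yehudayoff (2016). Sample compression schemes for VC classes. *J. ACM* 63.
- Romero and Lohit (2022). Learning partial equivariances from data. *NeurIPS*.
- Salman et al. (2020). Denoised smoothing: A provable defense for pretrained classifiers. arXiv:2003.01908.
- Sverdlov, Friedman, Hordan and Dym (2026). When and how to canonize: A generalization perspective. arXiv:2605.11008.
- Urbano, Romero, Zimmer and Pokutta (2025). RECON: Robust symmetry discovery via explicit canonical orientation normalization. arXiv:2505.13289.
- Winter et al. (2022). Unsupervised learning of group invariant and equivariant representations. *NeurIPS*.

## A Background

**Conventions.** The space $\mathcal X$ is standard Borel and $\mathcal G$ is Polish. The action, the map $s$, the landmark sets and $\{(x,t):t\in T_x\}$ are Borel. Such an $s$ always exists for compact $\mathcal G$. Function classes are countable, enumerated and consist of Borel functions. Layers and selections are universally measurable, and near-minimizers can be selected in this way (Bertsekas and Shreve, 1978, Proposition 7.50). Nonmeasurable suprema are integrated by outer expectation. We write $\operatorname{avg}$ for a uniform average.

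**VC bounds.** A class of VC dimension $d$ has at most $(j+1)^d$ patterns on $j$ points. Its $\varepsilon$-separated subsets in $L^1(P)$ have at most $e(d+1)(2e/\varepsilon)^d$ elements (Haussler, 1995). A union of classes of VC dimensions $d_1$ and $d_2$ has VC dimension at most $d_1+d_2+1$. We also use standard symmetrization and Massart's finite-class lemma.

**One-inclusion prediction** (Haussler et al., 1994). Let $\Omega$ be finite and let $\mathcal C\subseteq\{0,1\}^\Omega$ have VC dimension at most $r$. There is a deterministic predictor, depending only on $\mathcal C$ and $k$, with the following property. For every $v\in\mathcal C$ and i.i.d. points $\omega_1,\dots,\omega_{k+1}$ from any distribution, it predicts $v(\omega_{k+1})$ from these points and $v(\omega_1),\dots,v(\omega_k)$ with error probability at most $r/(k+1)$. We extend it arbitrarily to inconsistent labels.

**Lemma A.1.** *(a) If $V\subseteq\{0,1\}^{2m}$ is nonempty and $U$ is a uniform $m$-subset of $[2m]$, then*
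$$\mathbb E\max_{v\in V}\Big(\sum_{i\notin U}v_i-2\sum_{i\in U}v_i\Big)\le3\ln|V|.$$
*(b) If $B_1,\dots,B_j$ are binomial variables, then $\mathbb E\max_i(\mathbb EB_i-2B_i)\le2\ln j$.*

*Proof.* We use $\mathbb E\max_iW_i\le\theta^{-1}\ln\sum_i\mathbb Ee^{\theta W_i}$.

For (a), generate $U$ from a random perfect matching by choosing one element of each pair independently. A pair contributes $0$, or $-1$, or a fair choice between $1$ and $-2$. Take $\theta=1/3$ and note that $(e^{1/3}+e^{-2/3})/2<1$.

For (b), take $\theta=1/2$ and note that $\mathbb Ee^{\mathbb EB/2-B}\le\exp\big((e^{-1}-\tfrac12)\mathbb EB\big)\le1$. ∎

## B Proofs

### B.1 Learning to align

A *context* is a pair $c=(x_0,p)$, where $x_0\in\mathcal X$ and $p$ lies in a finite set. Call $(c,x)$ *admissible* if $x\in\mathcal Gx_0$. For a class $\mathcal F$ of $[-1,1]$-valued functions of such pairs, let
$$\mathfrak R_m=\sup_{(c_i,x_i)\text{ admissible}}\ \mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_if(c_i,x_i)\Big|.$$

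**Lemma B.1.** *Let $\delta>0$. From $3m-1$ independent admissible pairs with unknown law $\mu$, one can construct a randomized map $K$ such that $(c,K(c))$ is always admissible and*
$$\mathbb E\|Q-\mu\|_{\mathcal F}\le6\mathfrak R_m+\delta,$$
*where $Q$ is the law of $(c,K(c))$ for a fresh context $c$.*

*Proof.* Let $\hat\mu$ be the empirical measure of the first $m$ pairs. Denote the other pairs by $(c_i,x_i)$, $i\in[2m-1]$.

Given an ordered batch of $m$ contexts, let $\mathsf B$ assign admissible poses so that the empirical measure of the resulting pairs is as close to $\hat\mu$ as possible in $\|\cdot\|_{\mathcal F}$, up to $\delta$. The map $\mathsf B$ depends only on $\hat\mu$ and the batch of contexts.

A seed $\omega=(I,j)$ consists of an ordered tuple $I$ of $m-1$ distinct indices and a position $j\in[m]$. To compute $K_\omega(c)$, insert $c$ at position $j$ of $(c_i)_{i\in I}$, run $\mathsf B$, and return its $j$th pose. Let $K=K_\omega$ with a uniform seed.

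Let $Q_\omega$ be the law of $(c,K_\omega(c))$, and set
$$\widehat Q_\omega=\frac1m\sum_{i\notin I}\delta_{(c_i,K_\omega(c_i))}.$$
The $m$ contexts outside $I$ are independent of $K_\omega$. Symmetrization and convexity therefore give
$$\mathbb E\big\|Q-\operatorname{avg}_\omega\widehat Q_\omega\big\|_{\mathcal F}\le2\mathfrak R_m.$$

Inserting $i$ at position $j$ of $I$ is a bijection from triples $(I,j,i)$ with $i\notin I$ to pairs $(V,j)$, where $V$ is an ordered $m$-tuple of distinct indices. Hence
$$\operatorname{avg}_\omega\widehat Q_\omega=\operatorname{avg}_V\ \frac1m\sum_{j=1}^m\delta_{(c_{V_j},\,\mathsf B_j(c_V))}.$$
For each $V$, the observed poses form one admissible assignment. Let $\hat\mu_V$ be its empirical measure. The $V$th measure on the right is then within $\|\hat\mu_V-\hat\mu\|_{\mathcal F}+\delta$ of $\hat\mu$.

By symmetrization, both $\mathbb E\|\hat\mu_V-\hat\mu\|_{\mathcal F}$ and $\mathbb E\|\hat\mu-\mu\|_{\mathcal F}$ are at most $2\mathfrak R_m$. The triangle inequality completes the proof. ∎

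### B.2 Proof of Theorem 3.1

Adjoin the zero task to $\mathcal Y$, so that every $\mathcal Y_U$ is nonempty. This increases $d$ by at most one and leaves $r$ unchanged. We may assume $n\ge6$ and $L\le m$, since otherwise the bound is trivial. Each of $\mathcal H$ and $\mathcal Y$ has at most $e^L$ patterns on $4m$ points. In particular, $|\widehat{\mathcal Y}_U|\le e^L$.

**The decoder.** Fix landmarks $Z$ witnessing $r$, and select $\nu(x)\in Z\cap T_xx$. For an orbit $O$, the class
$$\mathcal C_O=\{(y(z))_{y\in\widehat{\mathcal Y}_U}:\ z\in Z\cap O\}$$
has VC dimension at most $r$ on the domain $\widehat{\mathcal Y}_U$. Define $p_y(\phi,x)$ as the one-inclusion prediction at $y$ for $\mathcal C_{\mathcal Gx}$, given the examples $(y_i,y_i(x))_{i\le k}$. It depends on $x$ only through $s(x)$ and $\phi(x)$. Break all ties so that $\lambda_U$ depends only on $\widehat{\mathcal Y}_U$ and $S_2$.

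In Steps 1–3, fix the indices of $U$, so that $U$ is an i.i.d. sample. Write $P_S$ for the empirical measure of a sample $S$.

**Step 1: The retained tasks approximate all tasks of small defect.** Set
$$\zeta_U=\sup_{\operatorname{def}_P(y)\le\eta}\ \min_{\hat y\in\widehat{\mathcal Y}_U}P(y\neq\hat y).$$
Choose a maximal $(1/m)$-separated set $\mathcal N$ among the tasks of defect at most $\eta$. It does not depend on the sample, and Haussler's bound gives $|\mathcal N|\le(2e^3m)^d\le e^L$.

For $y\in\mathcal N$, let $B$ count the points $x\in U$ for which $y$ is nonconstant on $T_xx$. Then
$$\Pr[B>2\gamma m]\le e^{-2\eta m-2L}\,\mathbb Ee^B\le e^{-2\eta m-2L+(e-1)\eta m}\le e^{-2L}.$$
Thus $\mathcal N\subseteq\mathcal Y_U$ except with probability $e^{-L}\le1/m$. When this inclusion holds, every member of $\mathcal N$ agrees on $U$ with a retained task.

An independent copy of $U$, Jensen's inequality and Lemma A.1(a) give
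$$\mathbb E\sup_{y,y'\in\mathcal Y}\big[P(y\neq y')-2P_U(y\neq y')\big]\le6L/m.$$
Consequently,
$$\mathbb E\zeta_U\le2/m+6L/m\le8\gamma.\tag{1}$$

**Step 2: A random probe predicts every retained task.** Set
$$\xi_U=\max_{y\in\widehat{\mathcal Y}_U}P_{S_2}(y\neq y\circ\nu).$$
Each retained task satisfies $P_U(y\neq y\circ\nu)\le2\gamma$. Lemma A.1(a), applied to the exchangeable sample $U\cup S_2$, gives $\mathbb E\xi_U\le4\gamma+3L/m\le7\gamma$.

Let $w$ be any distribution on $\widehat{\mathcal Y}_U$. Draw $y\sim w$ and $\phi\sim w^k$ independently, and fix $x$. If all $k+1$ tasks take the same value at $x$ as at $\nu(x)$, then an error at $x$ is an error on the member of $\mathcal C_{\mathcal Gx}$ given by $\nu(x)$. Hence
$$\Pr[p_y(\phi,x)\neq y(x)]\le\frac r{k+1}+(k+1)\,w\{y:\ y(x)\neq y(\nu(x))\}.$$
Average over $x\in S_2$. Since $w$ was arbitrary, the finite minimax theorem yields
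$$\max_{y\in\widehat{\mathcal Y}_U}\ \mathbb E_{\phi\sim\lambda_U}P_{S_2}\big(p_y(\phi,\cdot)\neq y\big)\le\frac r{k+1}+(k+1)\xi_U.$$

Let $\beta_U$ be the left side with $P$ in place of $P_{S_2}$. Given $U$, there are at most $e^{(k+1)L}$ pairs $(\phi,y)$, and the error count of each on $S_2$ is binomial. Lemma A.1(b) gives
$$\mathbb E\beta_U\le\frac{2r}{k+1}+14(k+1)\gamma+\frac{2(k+1)L}m\le\frac{2r}{k+1}+16(k+1)\gamma.\tag{2}$$

**Step 3: Accuracy on untransformed inputs.** Given $S_1$ and $S_2$, the pairs built from $S_3$ are i.i.d. and admissible. The tests $\mathbf 1[h(x)\neq p_y]$ have at most $e^{2L}$ patterns on any $m$ pairs, so Massart's lemma gives $\mathfrak R_m\le\sqrt{6L/m}$. Let $\alpha_U$ be the error $\|Q-\mu\|_{\mathcal F}$ in Lemma B.1, with $\delta=1/m$. Then
$$\mathbb E\alpha_U\le15\sqrt{L/m}+\gamma.\tag{3}$$

Now fix the trained layer, a model $h$, and a task $y$ of defect at most $\eta$. Choose $\hat y\in\widehat{\mathcal Y}_U$ with $P(y\neq\hat y)\le\zeta_U$. Draw $X\sim P$ and $\phi\sim\lambda_U$, and put $p=p(\phi,X)$ and $\hat X=K_U(s(X),p)$. Since $\Pr[p_{\hat y}\neq y(X)]\le\beta_U+\zeta_U$,
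$$\begin{aligned}
\Pr[h(\hat X)\neq y(X)]&\le\Pr[h(\hat X)\neq p_{\hat y}]+\beta_U+\zeta_U\\
&\le\Pr[h(X)\neq p_{\hat y}]+\alpha_U+\beta_U+\zeta_U\\
&\le P(h\neq y)+\alpha_U+2\beta_U+2\zeta_U.
\end{aligned}\tag{4}$$

**Step 4: Transformations rarely change a probe.** Define
$$\tau=\mathbb E_{X\sim P}\ \sup_{t\in T_X}\ \operatorname{avg}_U\lambda_U\{\phi:\ \phi(tX)\neq\phi(X)\}.$$
Condition on $S_2$. Write $X_1,\dots,X_{2m}$ for $S_1$ together with the test point, and define $\lambda_U$ for every $m$-subset $U\subset[2m]$ by the same rule. By exchangeability,
$$\mathbb E\tau=\mathbb E\ \operatorname{avg}_i\ \sup_{t\in T_{X_i}}\ \operatorname{avg}_{U\not\ni i}\lambda_U\{\phi:\ \phi(tX_i)\neq\phi(X_i)\}.$$

Fix the $2m$ points and any choices $t_i\in T_{X_i}$. Put $v_i^y=\mathbf 1[y(t_iX_i)\neq y(X_i)]$. As $y$ ranges over $\mathcal Y$, there are at most $e^L$ vectors $v^y$. For $y\in\widehat{\mathcal Y}_U$, screening gives $\sum_{i\in U}v_i^y\le2\gamma m$.

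Exchange the two averages, take a union bound over the $k$ tasks in a probe, and apply Lemma A.1(a):
$$\operatorname{avg}_U\operatorname{avg}_{i\notin U}\lambda_U\{\phi:\ \phi(t_iX_i)\neq\phi(X_i)\}
\le\frac km\operatorname{avg}_U\max_{y\in\widehat{\mathcal Y}_U}\sum_{i\notin U}v_i^y
\le k\Big(4\gamma+\frac{3L}m\Big).$$
This holds for all choices of the $t_i$. Therefore
$$\mathbb E\tau\le7k\gamma.\tag{5}$$

**Conclusion.** Run the layer on $x$ and $tx$ with the same coins. Since $s(tx)=s(x)$, the outputs agree whenever $\phi(tx)=\phi(x)$. Together with (4), this gives
$$\Delta_\eta(K,P)\le\tau+\operatorname{avg}_U(\alpha_U+2\beta_U+2\zeta_U).$$
Both $k\gamma$ and $r/(k+1)$ are at most $\sqrt{r\gamma}$. By (1), (2), (3) and (5),
$$\mathbb E\Delta_\eta(K,P)\le43\sqrt{r\gamma}+49\gamma+15\sqrt{L/m}.$$
Substituting $\gamma=\eta+L/m$ and using $L\le m$ proves the theorem. ∎

### B.3 Proof of Theorem 3.2

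The construction encodes a sliding puzzle. A small rotation can move a tile halfway into the empty slot. One task may then require the tile in its old slot, while another requires it in the new slot. No legal arrangement satisfies both.

**Classes.** Let $M=2^q$ be the largest power of two with $Mq\le N$, and let $D=\lfloor d/(6q)\rfloor$. Then
$$M\ge\max\Big\{8,\frac N{3\log_2N}\Big\},\qquad D\ge\max\Big\{1,\frac d{12\log_2N}\Big\}.\tag{6}$$
Let $\mathcal X=\mathbb N\times[D]\times SO(2)^N$, with $\mathcal G$ acting on the last factor. The orbits are indexed by $o=(j,i)\in\mathbb N\times[D]$.

Read an angle as the bit $1$ if it lies in $(0^\circ,180^\circ)$, and as $0$ otherwise. Split the first $Mq$ angles into $M$ blocks of length $q$. Their bits form a word $w(x)\in(\mathbb F_2^q)^M$. Put $v(x)=w(x)$ if the $M$ letters of $w(x)$ are distinct, and $v(x)=0$ otherwise. Thus **$v(x)$ never contains the same nonzero letter twice**.

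For $j\in\mathbb N$, $\mathbf a\in[M]^D$ and $\mathbf b\in(\mathbb F_2^q)^D$, define on each orbit $(j,i)$
$$y_{j,\mathbf a,\mathbf b}(x)=\langle b_i,w_{a_i}(x)\rangle,\qquad h_{j,\mathbf a,\mathbf b}(x)=\langle b_i,v_{a_i}(x)\rangle,$$
with inner products over $\mathbb F_2$. Both functions vanish on orbits whose first index is not $j$. Let $\mathcal Y$ consist of these tasks, which include the zero task. Let $\mathcal H$ consist of these models together with the functions
$$\chi_{a,b}(x)=\langle b,v_a(x)\rangle\quad\text{and}\quad1-\chi_{a,b}(x),\qquad a\in[M],\ b\in\mathbb F_2^q,$$
defined on all of $\mathcal X$.

A set shattered by $\mathcal Y$ admits the all-ones labeling, so its points share the index $j$. There are at most $M^{2D}$ patterns on such a set, giving $\operatorname{VC}(\mathcal Y)\le2Dq$. The same argument and the bound for unions give $\operatorname{VC}(\mathcal H)\le2Dq+2q+2\le d$. Similarly, tasks that take all joint values share the index $j$. Their values are determined by $i$ and the word, so $d^*\le Mq+\log_2D\le N+\log_2d$.

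**Inputs.** For a bijection $\pi:[M]\to\mathbb F_2^q$, call $u(\pi)=\pi^{-1}(0)$ its *empty slot*. In each orbit $o$, define the following points, with all unused angles zero.

- The *firm point* encodes $\pi$ using $+60^\circ$ for the bit $1$ and $-60^\circ$ for the bit $0$.
- The *loose point* is the firm point with all angles in block $u(\pi)$ set to $0^\circ$.
- The point $z_{o,\pi}$ is the firm point with those angles set to $-30^\circ$.
- For $a\neq u(\pi)$, the point $z_{o,\pi,a}$ is the firm point with both blocks $a$ and $u(\pi)$ changed to encode the letter $\pi(a)$ using $\pm30^\circ$.

The firm and loose points both have $v=w=\pi$. Both can be moved to $z_{o,\pi}$ by $T$, and the loose point can be moved to every $z_{o,\pi,a}$. A transformation in $T$ changes no letter of a firm point. At a loose point, it can change only the letter in the empty slot.

If $\pi'$ is obtained from $\pi$ by exchanging slots $a$ and $u(\pi)$, then
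$$z_{o,\pi,a}=z_{o,\pi',u(\pi)}.\tag{7}$$

**The conflict.** For any randomized map $K:\mathcal X\to\mathcal X$, define
$$A_o(a)=\operatorname*{avg}_{\pi:\,\pi(a)\neq0}\Pr[v_a(K(z_{o,\pi}))\neq\pi(a)],\qquad
B_o(a)=\operatorname*{avg}_{\pi:\,\pi(a)\neq0}\Pr[v_a(K(z_{o,\pi,a}))\neq\pi(a)].$$
The map $(\pi,a)\mapsto(\pi',u(\pi))$ is an involution. By (7), it pairs two terms that require the same nonzero letter in two different slots of the same output. At least one requirement fails, so
$$\operatorname{avg}_aB_o(a)\ge\tfrac12.\tag{8}$$

**Distributions.** Fix an integer $J\ge1$. Under $P_*$, choose $o\in[J]\times[D]$ and $\pi$ uniformly. Return the loose point with probability $1/(2J)$ and the firm point otherwise.

For $\alpha\in[M]^{[J]\times[D]}$, define $P_\alpha$ in the same way, except that a loose point with $u(\pi)=\alpha_o$ is replaced by its firm point. Write $\alpha_j=(\alpha_{(j,i)})_{i\le D}$. Draw $\alpha$ uniformly, and consider two cases.

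1. If $J\ge4\sqrt{n/(DM)}$, use $P=P_\alpha$. Every task $y_{j,\alpha_j,\mathbf b}$ has defect zero.
2. If $J\ge(2\eta M)^{-1/2}$, use $P=P_*$. Every task has defect at most $1/(2J^2M)\le\eta$.

In either case, the learned layer satisfies
$$\mathbb EA_o(\alpha_o)\ge\mathbb E\operatorname{avg}_aA_o(a)-\tfrac1{16},\qquad
\mathbb EB_o(\alpha_o)\ge\mathbb E\operatorname{avg}_aB_o(a)-\tfrac1{16}.\tag{9}$$
In case 2, this holds because the layer is independent of $\alpha$, even if the learner knows $P$.

In case 1, resample the coordinate $\alpha_o$ to obtain $\alpha'$. Draws from $P_\alpha$ and $P_{\alpha'}$ can be coupled to differ with probability at most $1/(J^2DM)$. The two learned layers therefore agree except with probability $n/(J^2DM)\le1/16$. The second layer has the same law as the first and is independent of $\alpha_o$. This proves (9).

We next bound $\Delta=\Delta_\eta(K,P)$ in two ways. Put $\bar A=\operatorname{avg}_{o,a}A_o(a)$ and $\bar B=\operatorname{avg}_{o,a}B_o(a)$, where $o$ ranges over $[J]\times[D]$.

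**Losing letters is costly.** The model $h_{j,\alpha_j,\mathbf b}$ has zero error under $P$ on the task $y_{j,\alpha_j,\mathbf b}$. Take a firm or loose point $x$ with word $\pi$ in orbit $o=(j,i)$, and put $a=\alpha_o$. Suppose that $\pi(a)\neq0$ and that an output $\hat x$ has $v_a(\hat x)\neq\pi(a)$. Then
$$h_{j,\alpha_j,\mathbf b}(\hat x)+y_{j,\alpha_j,\mathbf b}(x)$$
is a nonzero linear form in $\mathbf b$. Indeed, the coefficient of $b_i$ is $v_a(\hat x)+\pi(a)$ if $\hat x$ lies in $o$, and is $\pi(a)$ otherwise. The output is therefore misclassified for half of all $\mathbf b$.

The firm points of $o$ with $\pi(a)\neq0$ have equal masses, totaling at least $7/(16JD)$. Move each to $z_{o,\pi}$, and average over $\mathbf b$ and $j\in[J]$. This gives
$$\Delta\ge\frac7{32J}\operatorname{avg}_oA_o(\alpha_o)\ge\frac1{8J}\operatorname{avg}_oA_o(\alpha_o).\tag{10}$$

**Keeping letters is also costly.** On the zero task, the excess errors of $\chi_{a,b}$ and $1-\chi_{a,b}$ sum to
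$$\mathbb E_{x\sim P}\Big[\sup_{t\in T}\Pr[\chi_{a,b}(K(tx))=1]-\inf_{t\in T}\Pr[\chi_{a,b}(K(tx))=1]\Big].\tag{11}$$
This sum is at most $2\Delta$, and its integrand is nonnegative. For every input $z$,
$$\operatorname{avg}_b\Pr[\chi_{a,b}(K(z))\neq\langle b,\pi(a)\rangle]=\tfrac12\Pr[v_a(K(z))\neq\pi(a)].$$
At the loose point of $(o,\pi)$, the integrand in (11), averaged over $a$ and $b$, is therefore at least
$$\frac1{2M}\sum_{a\neq u(\pi)}\Big(\Pr[v_a(K(z_{o,\pi,a}))\neq\pi(a)]-\Pr[v_a(K(z_{o,\pi}))\neq\pi(a)]\Big).$$
This quantity is at most $1/2$, and its average over $(o,\pi)$ is $\frac12(1-\frac1M)(\bar B-\bar A)$. The loose points have total mass $1/(2J)$ under $P_*$, and passing to $P_\alpha$ removes a fraction $1/M$ of them. By (8) and $M\ge8$,
$$\Delta\ge\frac1{8J}\Big[\Big(1-\frac1M\Big)(\bar B-\bar A)-\frac1M\Big]\ge\frac1{8J}\Big(\frac5{16}-\bar A\Big).\tag{12}$$

**Part (a).** Add (10) and (12), take expectations, and use (9). We obtain
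$$\mathbb E\Delta\ge\frac1{64J}.$$
Choose $J=\big\lceil\min\{4\sqrt{n/(DM)},\ (2\eta M)^{-1/2}\}\big\rceil$, where the second entry is infinite if $\eta=0$. One of the two cases applies. Hence some $P_\alpha$, or $P_*$, satisfies
$$\mathbb E\Delta\ge c_0\min\big\{1,\sqrt{M(\eta+D/n)}\big\}.$$
Now apply (6). Case 2 alone gives the claim for known $P$.

**Part (b).** If $n\le DM/16$, case 1 applies with $J=1$. The remaining loose points have total mass at least $7/16$. Move each to $z_{o,\pi,\alpha_o}$. The linear-form argument above, together with (8) and (9), gives
$$\mathbb E\operatorname{avg}_{\mathbf b}R_K(h_{1,\alpha_1,\mathbf b},\,y_{1,\alpha_1,\mathbf b})\ge\frac7{32}\,\mathbb E\operatorname{avg}_oB_o(\alpha_o)\ge\frac7{32}\cdot\frac7{16}>\frac1{11}.$$
Some fixed pair $(\alpha,\mathbf b)$ attains this bound. By (6), the condition $n\le DM/16$ covers the stated range. ∎

### B.4 Proof of Theorem 3.3

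**Upper bound.** Apply Lemma B.1 with context $c=s(x)$ and tests $f(x)-f(c)$ for $f\in\mathcal F$. Then $\mathfrak R_m\le\rho_m(\mathcal F)$. The resulting layer is invariant. It preserves the law of the context, so the terms $f(c)$ cancel and
$$\mathbb E\|K_*P-P\|_{\mathcal F}\le6\rho_m(\mathcal F)+\delta.$$
Take $m=\lfloor(n+1)/3\rfloor\ge n/4$. Padding with identity transformations gives $m\rho_m\le n\rho_n$. Since $\delta>0$ is arbitrary, the minimax error is at most $24\rho_n$.

**Lower bound.** Fix $n$ pairs $x_i^-=x_i$ and $x_i^+=g_ix_i$. For uniform signs $\sigma$, let $P_\sigma=\frac1n\sum_i\delta_{x_i^{\sigma_i}}$. Generate the sample by drawing $n$ uniform indices, and let $W$ be the set of indices never drawn. Flip the signs in $W$ to obtain $\sigma'$. This preserves the joint law of signs and indices, and leaves the sample unchanged.

An invariant layer satisfies $K_*P_\sigma=K_*P_{\sigma'}$. The triangle inequality therefore gives
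$$2\,\mathbb E\|K_*P_\sigma-P_\sigma\|_{\mathcal F}\ge\mathbb E\Big\|\frac1n\sum_{i\in W}\sigma_i(\delta_{x_i^+}-\delta_{x_i^-})\Big\|_{\mathcal F}.$$
The set $W$ is independent of $\sigma$ and contains each index with probability $(1-1/n)^n\ge1/4$. By Jensen's inequality, the right side is at least one quarter of the same expectation with the sum over all indices. Taking the supremum over the pairs gives $\rho_n(\mathcal F)/8$. ∎
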